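# Nearly Tight Mistake Bounds on the Noise-Free Bandit Game with Lipschitz Star-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a $\{0,1\}$-loss bandit game whose arms are the points of a convex body in $\mathbb R^d$. In every round an adaptive adversary assigns mistake probabilities to the arms by a Lipschitz function. These functions may be non-convex, but they must be $\gamma$-star-convex (quasar-convex) about a common lossless arm. We give a player whose expected number of mistakes is $\tilde O(d^3/\gamma^2)$, where $\tilde O$ hides logarithms of $d$, the number of rounds $T$, the Lipschitz constant and the aspect ratio of the body. Its running time is polynomial in these four quantities, given the gauge function of the body. On the Euclidean ball, for large $d$ and $T\ge d^5/\gamma^4$, every player can be forced to make $\Omega(d^3/\gamma^2)$ mistakes. If the common minimizer may have total loss $L$, the minimax regret under the same conditions is $\tilde\Theta(d^3/\gamma^2+d^{3/2}\sqrt L/\gamma)$.

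*Keywords:* online learning, bandit problem, mistake bound, adaptive adversary, non-convex optimization

## 1. Introduction

We consider a $T$-round game whose arms are the points of a convex body $\mathcal X\subset\mathbb R^d$. In round $t$ the adversary picks a Lipschitz function $f_t:\mathcal X\to[0,1]$, and the player picks an arm $x_t$. The player makes a mistake with probability $f_t(x_t)$ and is told only whether this happened. The game is *noise-free* if, when it ends, some arm $x^*$ has $f_t(x^*)=0$ for all $t$.

Nakamura, Helmbold and Warmuth [1] introduced the noise-free game for $K$ unrelated arms. With one lossless arm its minimax number of mistakes is $K-1-\Theta(1/T)$, so in a long game nothing does noticeably better than exhaustive search. With a continuum of arms, the player needs some relation between the lossless arm and the others. How little structure is enough, and how many mistakes does the search then cost?

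The relation we use is that moving toward $x^*$ helps. For $\gamma\in(0,1]$, a function $f\ge0$ with $f(x^*)=0$ is *$\gamma$-star-convex* about $x^*$ if
$$f\bigl(x^*+\lambda(x-x^*)\bigr)\le\lambda^\gamma f(x)\qquad(x\in\mathcal X,\ 0\le\lambda\le1).\tag{1}$$
Convex functions satisfy (1) with $\gamma=1$. However, (1) compares only points on the same ray from $x^*$, and it is preserved by minima as well as by mixtures and maxima.

For example, suppose that the player posts a classifier $x$ in the unit ball, which labels a hidden example $(a,b)$ by the sign of $\langle a,x\rangle-b$. A mistake is a disagreement with the target $x^*$. The adversary chooses a unit vector $a$ and a density for $b$ on $[-1,1]$ whose values differ by a factor of at most $1/\gamma$. The mistake probability then satisfies (1), and in general it is not convex.

Star-convexity [2] and its version with a parameter, often called quasar-convexity [3, 4], are standard assumptions in non-convex optimization. Lee and Valiant [5] minimize a fixed star-convex function in polynomial time from accurate function values. Work on regret under bandit feedback has concentrated on convex losses, starting from the $T^{3/4}$ rate of [6]. For a fixed convex loss without constraints, a Newton method attains $\tilde O(d^{3/2}\sqrt T)$ up to lower-order terms [7]. Efficient methods for convex bodies are given in [8, 10], and Bakhtiari et al. [9] recently proved $\tilde O(d^{3/2}\sqrt T)$ for adversarial convex losses. On the other side, $\Omega(d^{4/3}\sqrt T)$ holds for a fixed convex loss [11], and He and Zhang [10] report a high-probability lower bound of $\Omega(d^{3/2}\sqrt T/\log d)$ due to the author "mt0-svg".

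The upper bounds in [7–10] all assume convexity. For star-convex losses we know of no earlier regret bound of the form $\mathrm{poly}(d)\sqrt T$ and no mistake bound of the form $\mathrm{poly}(d,\log T)$, even when the loss never changes.

We show that convexity can be dropped when the losses share a minimizer. Our player makes $\tilde O(d^3/\gamma^2)$ mistakes in the noise-free game. On the ball, for large $d$ and $T$, our adversary forces $\Omega(d^3/\gamma^2)$ mistakes. It uses convex functions when $\gamma=1$, so in this range the convex and star-convex games have the same value up to logarithms. Both bounds extend to a common minimizer of total loss $L$, where they become $d^3/\gamma^2+d^{3/2}\sqrt L/\gamma$, and to weaker growth conditions than (1). The precise statements are Corollaries 1 and 2. The adversarial results of [8, 9] need no common minimizer, so ours do not contain them.

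Like the Newton methods of [7, 8], the player samples from a Gaussian distribution and adjusts its mean and covariance. Those methods fit a quadratic to a convex surrogate of the loss, and here there is no such surrogate. Instead we attach to each sample an explicit quadratic polynomial in the unknown point $x^*$. Its expectation on mistakes is a weighted average of the slope of the loss along rays from $x^*$ (Proposition 1). Thus only the direction in which (1) gives information enters the main estimate. The adversary discloses a coordinate of $x^*$ whenever the player has learned too much about it, and then makes its losses independent of that coordinate.

The rest of the paper proceeds as follows. Sec. 2 defines the game. Sec. 3 describes one step of the player and one step of the adversary and bounds the progress of each. Sec. 4 repeats these steps to obtain the mistake bounds. Sec. 5 compares variations of the game, and Sec. 6 lists open problems.

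## 2. Problem Setting

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The arm set $\mathcal X\subset\mathbb R^d$ is compact and convex. It lies in the unit ball and contains the ball of radius $r$ about the origin. Let
$$\pi(x)=\min\{\sigma\ge1: x/\sigma\in\mathcal X\}.$$
This function is convex and $(1/r)$-Lipschitz, and $\pi(x)\ge|x|$.

At time $t=1,\dots,T$, the adversary picks a $G$-Lipschitz function $f_t:\mathcal X\to[0,1]$, where $G\ge1$. Without seeing it, the player picks $x_t\in\mathcal X$ and observes a Bernoulli loss $\ell_t$ with mean $f_t(x_t)$. Both sides may randomize, and $f_t$ may depend on all earlier arms and losses.

The *excess* of an arm is $e_t(x)=f_t(x)-\min f_t$. The *slope* of a function $f$ at $x$, relative to a point $x^*$, is
$$Df(x)=\liminf_{\delta\downarrow0}\frac{f(x)-f(x+\delta(x^*-x))}{\delta}.$$
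It equals $\langle\nabla f(x),x-x^*\rangle$ wherever $f$ is differentiable.

A *modulus* is a continuous convex function $\psi$ on $[0,1]$ with $0<\psi(z)\le z$ for $z>0$. Every modulus is strictly increasing and has $\psi(0)=0$. Given a modulus $\psi$ and a budget $L\in[0,T]$, the adversary must ensure that at the end of the game there is an arm $x^*$ with
$$Df_t(x)\ge\psi(e_t(x))\quad\text{for all }t\text{ and all }x\in\mathcal X,\tag{2}$$
and that $\sum_t\min f_t\le L$. It need not choose $x^*$ in advance. Taking $x=x^*$ in (2) shows that $x^*$ minimizes every $f_t$.

The *regret* is $\mathbb E\sum_t(\ell_t-\min f_t)=\mathbb E\sum_te_t(x_t)$, and $V$ denotes its minimax value. The noise-free game is the case $L=0$, in which the regret is the expected number of mistakes. The *$\gamma$-star-convex game* is the case $\psi(z)=\gamma z$. Its slope condition holds whenever every $e_t$ satisfies (1).

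## 3. Progress Bounds for a Single Step

We begin with the player. Its samples may fall outside $\mathcal X$, so we extend the losses by radial projection, in the manner of [13, 8]. Define
$$\kappa(x)=2G(\pi(x)-1),\qquad g_t(x)=f_t(x/\pi(x))+\kappa(x),\qquad\Gamma=4G/r.$$

**Lemma 1.** *The function $g_t$ is $\Gamma$-Lipschitz on $\mathbb R^d$, and $g_t(x)\le1+\kappa(x)\le\Gamma(1+|x|)$. If $f_t$ satisfies (2), then*
$$Dg_t(x)\ge\psi\bigl(e_t(x/\pi(x))\bigr)+\kappa(x)/2\qquad(x\in\mathbb R^d).$$

(Proof) The map $x\mapsto x/\pi(x)$ is $(2/r)$-Lipschitz. The function $\kappa$ is $(2G/r)$-Lipschitz and vanishes at $0$. These facts give the first sentence.

Put $z=x/\pi(x)$, $x'=x+\delta(x^*-x)$ and $\sigma=(1-\delta)\pi(x)+\delta$. Convexity gives $\pi(x')\le\sigma$, and
$$x'/\sigma=z+(\delta/\sigma)(x^*-z),\qquad|x'/\pi(x')-x'/\sigma|\le\sigma-\pi(x').$$
Hence
$$g_t(x')\le f_t(x'/\sigma)+2G(\sigma-1)=f_t(x'/\sigma)+(1-\delta)\kappa(x).$$
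Letting $\delta\downarrow0$ yields $Dg_t(x)\ge Df_t(z)/\pi(x)+\kappa(x)$. Finally, $\psi\le1$ and $1-1/\pi(x)\le\kappa(x)/2$, so $Df_t(z)/\pi(x)\ge\psi(e_t(z))-\kappa(x)/2$. □

The player has one integer parameter $N$, a limit on its number of updates. Its other parameters are
$$\Lambda=C_0\ln\frac{2dGT}{r},\qquad W=640\,d\Lambda^2,\qquad\eta=\frac1W\sqrt{\frac{d\Lambda}N},\qquad S=\lceil1200\,\Gamma WT\rceil.$$
We take the absolute constant $C_0$ so large that $e^\Lambda/S^2$ exceeds the absolute constants arising below. This is possible because $S$ is polynomial in $\Lambda$ and $dGT/r$. In this section we assume $N\ge9d\Lambda$, so that $\eta W\le1/3$.

The player's state is a vector $\mu$ and an invertible matrix $A$. Algorithm 1 describes one *probe*. A probe uses at most one round of the game, and most probes use none.

**Algorithm 1: Player GaussProbe$(\mu,A)$**

1. Set $B=2\Gamma(1+|\mu|+\sqrt W\|A\|_F)$.
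2. Draw $Z\sim\mathcal N(0,I_d)$ and set $X=\mu+AZ$. If $|Z|^2>W$, return.
3. Take one of the following actions.
   - With probability $1/B$, play $X/\pi(X)$ in the next round. Go to step 4 after a mistake, and return otherwise.
   - With probability $\kappa(X)/B$, go to step 4 without playing (a *free update*).
   - With the remaining probability, return.
4. (Update) Let $\xi=|Z|^2-d$ and $M=(1-\eta)I+\eta ZZ^\top$. Set
$$\mu\leftarrow\mu-\tfrac\eta2(W+1-\xi)AM^{-1}Z,\qquad A\leftarrow AM^{-1/2}.$$

By Lemma 1, the first two probabilities in step 3 sum to at most $1/2$. In the analysis of a probe we condition on the past and on the function $f_t$ of the next round. When $|Z|^2\le W$, an update occurs with probability $h(Z)$, where
$$h(z)=\frac{g_t(\mu+Az)}B,\qquad0\le h(z)\le\tfrac12\max\Bigl\{1,\frac{|z|}{\sqrt W}\Bigr\},\qquad|\nabla h|\le1\ \text{ a.e.}\tag{3}$$

For $y\in\mathbb R^d$, write $u=\langle y,Z\rangle$ and define
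$$\tau(y,Z)=(W+u)(\xi-u)-u+|y|^2=W\xi-(W+1-\xi)u-u^2+|y|^2.\tag{4}$$
This is a quadratic polynomial in $y$. The next identity explains its role.

**Proposition 1.** *For every Lipschitz function $h$ on $\mathbb R^d$ and every $y$,*
$$\mathbb E[h(Z)\tau(y,Z)]=\mathbb E\bigl[(W+u)\langle\nabla h(Z),Z-y\rangle\bigr].$$

(Proof) For a polynomial vector field $F$, Gaussian integration by parts gives
$$\mathbb E\langle\nabla h,F\rangle=\mathbb E\bigl[h\,(\langle Z,F\rangle-\operatorname{div}F)\bigr].\tag{5}$$
Take $F=(W+u)(Z-y)$. Then $\langle Z,F\rangle=(W+u)(|Z|^2-u)$ and $\operatorname{div}F=(W+u)d+u-|y|^2$. Their difference is $\tau$. □

If $y$ represents $x^*$ in the player's coordinates, then $\langle\nabla h(Z),Z-y\rangle$ is a slope and is nonnegative. The weight $W+u$ is positive except on a rare event, provided that $y$ is not too long. To make this precise, let
$$\rho^2=40Wd\Lambda=\frac{W^2}{16\Lambda},\qquad\mathcal G=\{|Z|^2\le W,\ |u|\le W/2\},\qquad\zeta=-\frac{\eta}{W}\tau(y,Z).$$
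The following tail estimate is proved in Appendix A.

**Proposition 2.** *If $|y|\le\rho$ and $h$ satisfies the bounds in (3), then $\mathbb E[\mathbb 1_{\mathcal G^c}\,\Xi]\le1/S$, where*
$$\Xi=1+h+h|\zeta|+\eta\,|1+u/W|\,|Z-y|+\mathbb 1_{\{|Z|^2\le W\}}e^{\zeta}.$$

For the analysis we add a real number $m$ to the state and set
$$q(x)=|A^{-1}(x-\mu)|^2+m,\qquad H=A^{-\top}A^{-1}.$$
At an update, $m$ is replaced by $m-\eta W\xi-\frac14\eta^2(W+1-\xi)^2Z^\top M^{-1}Z$. Primes denote values after the probe.

**Lemma 2.**

*(a) At an update, $q'(x)=q(x)-\eta\,\tau(A^{-1}(x-\mu),Z)$ for all $x$.*

*(b) At an update, $m+W\ln\det H$ decreases by at most $3Wd\Lambda/N$.*

*(c) $\mathbb E[\operatorname{tr}H'+S^2]\le(1+2/S)(\operatorname{tr}H+S^2)$.*

*(d) A probe plays a round or makes a free update with probability at least $1/(42\Gamma W)$.*

(Proof) (a) Let $y=A^{-1}(x-\mu)$. By (4),
$$q(x)-\eta\tau(y,Z)=y^\top My+\eta(W+1-\xi)\langle y,Z\rangle+m-\eta W\xi.$$
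Completing the square gives the new values of $\mu$, $A$ and $m$.

(b) We have $|Z|^2\le W$, $0\le W+1-\xi\le2W$ and $M\succeq I/2$. Therefore $m'-m\ge-\eta W\xi-2\eta^2W^3$. Also $H'=A^{-\top}MA^{-1}$. Applying $\ln(1+z)\ge z-z^2$, valid for $z\ge-1/2$, to the eigenvalues of $M-I$ gives
$$\ln\det H'-\ln\det H=\ln\det M\ge\eta\xi-\eta^2\bigl(d-1+(|Z|^2-1)^2\bigr)\ge\eta\xi-\eta^2W^2.$$
The terms in $\xi$ cancel, so the decrease is at most $3\eta^2W^3=3Wd\Lambda/N$.

(c) An update adds $\eta(|A^{-\top}Z|^2-\operatorname{tr}H)$ to the trace. Eq. (5) with $F=A^{-1}A^{-\top}Z$ gives
$$\mathbb E\bigl[h\,(|A^{-\top}Z|^2-\operatorname{tr}H)\bigr]=\frac1B\,\mathbb E\langle\nabla g_t(X),A^{-\top}Z\rangle\le\tfrac12\sqrt{\operatorname{tr}H}\le\frac{\operatorname{tr}H}S+S.$$
By Proposition 2 with $y=0$, restricting this expectation to $|Z|^2\le W$ increases it by at most $\operatorname{tr}H/S$. The claim follows because $\eta\le1$.

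(d) The event $\{|Z|^2\le W,\ |AZ|\ge\|A\|\}$ has probability at least $0.3$ and is symmetric under $Z\mapsto-Z$. One of the vectors $\mu\pm AZ$ has norm at least $\max\{|\mu|,|AZ|\}$. So with probability at least $1/7$ we have $|Z|^2\le W$ and
$$1+\kappa(X)\ge\pi(X)\ge\max\{1,|\mu|,\|A\|\}\ge B/(6\Gamma W).$$
Given $Z$ with $|Z|^2\le W$, the probability in question is $(1+\kappa(X))/B$. □

The *cost* $Y$ of a probe is $\psi(e_t(x_t))$ if it plays round $t$, is $1/2$ if it makes a free update, and is $0$ otherwise. The next lemma shows that expected cost pushes $q$ down near $x^*$.

**Lemma 3.** *Suppose that $f_t$ satisfies (2) relative to $x^*$. Let $v$ satisfy $|v-x^*|\le1/S$ and $|A^{-1}(v-\mu)|\le\rho$. If $P$ is the probability that the probe makes an update, then*
$$\ln\mathbb E\exp\frac{q'(v)-q(v)}W\le\frac{9d\Lambda}N\,P-\frac\eta2\,\mathbb EY+\frac2S.$$

(Proof) Let $y=A^{-1}(v-\mu)$. On $\mathcal G$, the first form in (4) gives $|\tau|\le3W^2$. Hence $|\zeta|\le3\eta W\le1$ and $e^\zeta-1\le\zeta+\zeta^2\le\zeta+9d\Lambda/N$ there. By Lemma 2(a) and $\ln z\le z-1$, the left-hand side of the lemma is at most
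$$\mathbb E\bigl[\mathbb 1_{\{|Z|^2\le W\}}h\,(e^\zeta-1)\bigr]\le\mathbb E[h\zeta]+\frac{9d\Lambda}NP+\mathbb E\bigl[\mathbb 1_{\mathcal G^c}(h|\zeta|+\mathbb 1_{\{|Z|^2\le W\}}e^\zeta)\bigr].\tag{6}$$

Let $J=\bigl(\psi(e_t(X/\pi(X)))+\kappa(X)/2\bigr)/B$. Then $\mathbb EY=\mathbb E[\mathbb 1_{\{|Z|^2\le W\}}J]$, and $0\le J\le1$ when $|Z|^2\le W$. By Lemma 1, almost surely,
$$\langle\nabla h(Z),Z-y\rangle=\frac{\langle\nabla g_t(X),X-v\rangle}B\ge J-\frac1{2S}.$$
On $\mathcal G$ we have $1/2\le1+u/W\le3/2$. Proposition 1 therefore gives
$$\begin{aligned}\mathbb E[h\zeta]&=-\eta\,\mathbb E\bigl[(1+u/W)\langle\nabla h,Z-y\rangle\bigr]\\&\le-\frac\eta2\,\mathbb EY+\frac1S+\mathbb E\bigl[\mathbb 1_{\mathcal G^c}\bigl(1+\eta|1+u/W||Z-y|\bigr)\bigr].\end{aligned}$$
Substitute this in (6) and bound the terms on $\mathcal G^c$ by Proposition 2. □

We now turn to the adversary. Let $\mathcal X$ be the unit ball and let $d\ge28$. Fix parameters $\theta\in(0,1]$, $b\in[0,1/4]$ and $\varepsilon\in(0,1/(18d)]$.

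Let $E$ be a subspace of dimension $k$, and let $y^*\in E$ have norm $\sqrt k$. Put $\bar Q(y)=1+|y|^2$. Let $Q$ be the largest convex function on $E$ with $Q\le\bar Q$ and $Q(y^*)\le0$. Hiding a minimizer below a quadratic in this way is an idea from [12]. Define
$$\chi(z)=\min\{z^\theta,\ 2z/\theta\},\qquad\Delta(s)=\frac{6(1+s^2)^2}{k-s^2}.$$

**Lemma 4.** *We have $Q\ge0$ and $Q(y^*)=0$. Write $y=|y|v$ with $v\in E$ a unit vector, and let $s=\langle v,y^*\rangle$. For fixed $y$, the value $Q(y)$ depends on $y^*$ only through $s$. If $s^2<k$, then*
$$0\le\bar Q(y)^\theta-\chi(Q(y))\le\theta\Delta(s).$$

(Proof) Rotations of $E$ that fix $v$ show that $Q(y)$ depends only on $s$. The function $\bar Q(y)-(1+\langle y,y^*\rangle)^2/(1+k)$ is convex, is at most $\bar Q$, and vanishes at $y^*$. So it is at most $Q$. Since $(1+|y|s)^2\le(1+|y|^2)(1+s^2)$, we get
$$Q(y)\ge(1-a)\bar Q(y)\ge0,\qquad\text{where }a=\frac{1+s^2}{1+k}.$$

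The tangent plane of $\bar Q$ at $y$ takes the value $1+2|y|s-|y|^2$ at $y^*$. If $|y|\ge2|s|+1$, this value is nonpositive. Then $Q(y)=\bar Q(y)$ and the difference in the lemma is zero. Otherwise $\bar Q(y)\le6(1+s^2)$, and we use
$$\bar Q^\theta-\chi(Q)\le\theta\,\frac{\bar Q-Q}{\min\{1,Q\}}.$$
For $Q\ge\theta/2$ this follows from $\chi(Q)=Q^\theta$ and concavity. For $Q<\theta/2$ it follows from $\bar Q^\theta\le\bar Q\le2(\bar Q-Q)$. The right-hand side is at most $\theta\bar Qa/(1-a)\le\theta\Delta(s)$. □

The adversary draws $x^*$ uniformly from the unit sphere. It maintains a subspace $E$, initially $\mathbb R^d$, and a counter $U$, initially $0$. Let $\Pi$ be the orthogonal projection onto $E$, and let $k=\dim E$.

The *public history* consists of the past arms, the past losses and the values disclosed by Algorithm 2. It determines $E$, $U$ and $|\Pi x^*|$. Posterior distributions are conditioned on it. They do not depend on the player's strategy, because the player's choices are conditionally independent of $x^*$ given this history.

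**Algorithm 2: Adversary Hide&Disclose$(E,U)$**

1. Let $y(x)=\sqrt k\,\Pi x/|\Pi x^*|$ and $y^*=y(x^*)$. Use the function
$$f_t(x)=b+\varepsilon\,\chi\bigl(Q(y(x))\bigr).$$
2. Observe $x_t$. Write $y(x_t)=|y(x_t)|v$ with $v\in E$ a unit vector (chosen by a fixed rule if $y(x_t)=0$), and let $s=\langle v,y^*\rangle$.
3. Let $\nu$ be the law that $s$ would have if $y^*$ were uniform on its sphere. Let $w$ be the density, with respect to $\nu$, of the posterior of $s$ before $\ell_t$ is seen.
4. If $w(s)>\exp(2+s^2/8)$, disclose $s$ and set $E\leftarrow E\cap v^\perp$ and $U\leftarrow U+1+s^2/8$.

Step 4 is analogous to the density-restoring step used in communication complexity [14].

Algorithm 2 is called only while $U\le d/32$. Then $k\ge d/2$, and the disclosed values satisfy $\sum s^2\le d/4$. Each disclosure multiplies $|\Pi x^*|^2$ by $1-s^2/k$, so $|\Pi x^*|^2\ge1/2$. Thus the linear map $y(\cdot)$ has norm at most $\sqrt{2d}$, and
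$$f_t(x)\le b+\varepsilon\bar Q(y(x))^\theta\le b+\varepsilon(3d)^\theta\le1/2.\tag{7}$$

Let $\Psi$ be the Kullback–Leibler divergence of the posterior of $y^*$ from the uniform distribution on the sphere of radius $\sqrt k$ in $E$.

**Lemma 5.** *There is an absolute constant $C_2$ such that, given a public history with $U\le d/32$ and given $x_t$, a call of Hide&Disclose satisfies*
$$\mathbb E[\Psi'+U']\le\Psi+U+\frac{2C_2\,\varepsilon^2\theta^2}{d^2(b+\varepsilon)},\qquad\mathbb E\,e_t(x_t)\ge\varepsilon\Bigl(1-\mathbb E[U'-U]-\frac{\sqrt{C_2}}d\Bigr).$$

(Proof) Let $R$ be the set of values of $s$ that would be disclosed, and let $p=\int_Rw\,d\nu$. The density of $\nu$ is at most $(1-s^2/k)^{(k-3)/2}$. For $k\ge14$ we have $(1-s^2/k)^{(k-7)/2}\le e^{-s^2/4}$. Hence
$$\int_{R^c}\Delta^2w\,d\nu\le\frac{36e^2}{k^2}\int_{\mathbb R}(1+s^2)^4e^{-s^2/8}\,ds\le\frac{C_2}{d^2}.\tag{8}$$

By Lemma 4, the law of $\ell_t$ given $y^*$ depends only on $s$. Call it $P_s$. Let $\bar P$ be the Bernoulli law with mean $b+\varepsilon\bar Q(y(x_t))^\theta$, which lies in $[b+\varepsilon,1/2]$. Bounding the divergence by the $\chi^2$-divergence gives
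$$\mathrm{KL}(P_s\|\bar P)\le\frac{2\varepsilon^2\theta^2\Delta(s)^2}{b+\varepsilon}.\tag{9}$$

The chain rule splits $\Psi$ into two parts. The first is $\int w\ln w\,d\nu$. The second is the average divergence of the posterior given $s$ from the uniform distribution on the corresponding slice of the sphere. The round does not change the posterior given $s$, so the second part is unchanged in expectation.

After a disclosure the first part is absent, since the slice is rescaled to become the new sphere. Without a disclosure and with $\ell_t=o$, the new density of $s$ is $\mathbb 1_{R^c}\,w\,P_s(o)/c_o$, where $c_o=\int_{R^c}w\,P_s(o)\,d\nu$. Therefore
$$\mathbb E\Psi'-\Psi=-\int_Rw\ln w\,d\nu+\int_{R^c}w\,\mathrm{KL}(P_s\|\bar P)\,d\nu+\sum_{o\in\{0,1\}}c_o\ln\frac{\bar P(o)}{c_o}.$$
The last sum is at most $\sum_o(\bar P(o)-c_o)=p$. By the definition of $R$, we have $\int_Rw\ln w\,d\nu\ge p+\mathbb E[U'-U]$. Together with (8) and (9), this proves the first claim.

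For the second claim, Lemma 4 gives $e_t(x_t)\ge\varepsilon(1-\theta\Delta(s))$. Integrate this over $R^c$, and use $p\le\mathbb E[U'-U]$, the Cauchy–Schwarz inequality and (8). □

## 4. Mistake Bounds for the Whole Game

The player repeats its probe until the game is over.

**Algorithm 3: Player RepGaussProbe$(N)$**

1. Set $\mu\leftarrow0$ and $A\leftarrow I$.
2. Call GaussProbe$(\mu,A)$ until $T$ rounds, $N$ updates or $S$ probes have been completed.
3. Play the origin in any remaining rounds.

Since $M$ is a multiple of $I$ plus a matrix of rank one, a probe takes $O(d^2)$ real operations, one Gaussian vector and one evaluation of $\pi$. There are at most $S=\tilde O(dGT/r)$ probes.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $\varepsilon\in(0,1]$, and let $N$ be an integer with*
$$6(L+\varepsilon T)\le N\le12T\qquad\text{and}\qquad(T\psi(\varepsilon))^2\ge C_1d^3\Lambda^5N.$$
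*Then RepGaussProbe$(N)$ has regret at most $\varepsilon T+1$ against every adversary of Sec. 2.*

(Proof) Since $\psi(\varepsilon)\le\varepsilon$, the hypotheses give $\varepsilon T\ge C_1d^3\Lambda^5$. In particular $N\ge9d\Lambda$ and $\Lambda\le\varepsilon T$.

We start with $m=0$. A subscript $j$ on a state variable denotes its value after $j$ probes. The expectation $\mathbb E_i$ is conditioned on everything before probe $i$, including the function of the next round.

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $z$ with probability at most $1/z$. For an adapted sequence $\omega_i\in[0,1]$ with conditional means $\bar\omega_i$, both $\exp\sum(\omega_i-2\bar\omega_i)$ and $\exp\sum(\bar\omega_i/2-\omega_i)$ are supermartingales. So each of the inequalities
$$\sum\omega_i\le2\sum\bar\omega_i+\Lambda,\qquad\sum\bar\omega_i\le2\sum\omega_i+2\Lambda\tag{10}$$
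holds for all partial sums with probability at least $1-e^{-\Lambda}$.

Fix a $(1/S)$-net of the unit ball, contained in the ball, with at most $(3S)^d\le e^{d\Lambda}$ points. Each of the following six statements holds throughout step 2 of Algorithm 3 with probability at least $1-e^{-\Lambda}$.

1. For all net points $v$ and all $j$,
$$\frac{q_j(v)-q_0(v)}W\le\sum_{i\le j}\ln\mathbb E_i\exp\frac{q_i(v)-q_{i-1}(v)}W+2d\Lambda.$$
This is Ville's inequality with a union bound over the net.
2. $\operatorname{tr}H_j\le e^{2+\Lambda}(d+S^2)\le e^{2\Lambda}$, and hence $\ln\det H_j\le2d\Lambda$. This follows from Lemma 2(c), Ville's inequality and $j\le S$.
3. The update probabilities satisfy $\sum_iP_i\le2N+2\Lambda\le3N$, by (10).
4. $\sum_iY_i\le2\sum_i\mathbb E_iY_i+\Lambda$, by (10).
5. The number of mistakes is at most $2\sum_tf_t(x_t)+\Lambda$, by (10).
6. The number of probes is at most $84\Gamma W(T+N+\Lambda)<S$, by Lemma 2(d) and (10).

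None of these statements mentions $x^*$. Fix an outcome on which all six hold. Take an arm $x^*$ that satisfies (2) on this outcome, and a net point $v$ within $1/S$ of it. Lemma 2(b) and statement 2 give $m_j\ge-5Wd\Lambda$ for all $j$.

Let $y_j=A_j^{-1}(v-\mu_j)$. We show by induction that
$$|y_j|^2+\frac{\eta W}2\sum_{i\le j}\mathbb E_iY_i\le\rho^2.\tag{11}$$
This holds for $j=0$ because $|y_0|\le1$. If it holds before $j$, then Lemma 3 applies to probes $1,\dots,j$. Since $|y_j|^2=q_j(v)-m_j$, statements 1 and 3 bound the left-hand side of (11) by
$$1+W(27d\Lambda+2+2d\Lambda)+5Wd\Lambda\le40Wd\Lambda=\rho^2.$$

By (11) and statement 4, for $C_1=(161\cdot640)^2$,
$$\sum_iY_i\le\frac{160\,d\Lambda}\eta+\Lambda\le161\,W\sqrt{d\Lambda N}\le T\psi(\varepsilon).$$
So there are at most $2\varepsilon T$ free updates, and the rounds played in step 2 satisfy $\sum_t\psi(e_t(x_t))\le T\psi(\varepsilon)$. Pad this sum with zeros to $T$ terms. Jensen's inequality then gives $\sum_te_t(x_t)\le\varepsilon T$ over these rounds.

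By statement 5, the number of updates is at most $2(L+\varepsilon T)+\Lambda+2\varepsilon T<N$. By statement 6, the limit on probes is not reached either. Thus all $T$ rounds are played in step 2. The excluded outcomes add at most $6Te^{-\Lambda}\le1$ to the regret. □

The adversary RepeatH&D$(\varepsilon,\theta)$ sets $b=L/(4T)$. It calls Hide&Disclose in every round that begins with $U\le d/32$, and it uses $f_t\equiv0$ in all other rounds.

**Theorem 2.** *There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $\mathcal X$ be the unit ball in dimension $d\ge d_0$. Suppose that $\theta\in(0,1]$ and $\varepsilon\in(0,1/(18d)]$ satisfy*

- *(i) $G\ge18d\varepsilon/\theta$,*
- *(ii) $\psi(z)\le\theta z$ for $0\le z\le(3d)^\theta\varepsilon$, and*
- *(iii) $T(\varepsilon\theta)^2\le c_0d^3(\varepsilon+L/T)$.*

*Then RepeatH&D$(\varepsilon,\theta)$ obeys the rules of Sec. 2 and forces every player to have regret at least $\varepsilon T/2$. If $\theta=1$, all its functions are convex.*

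(Proof) We first check the rules. By (7), $f_t$ takes values in $[0,1]$. Its minimum is attained at $x^*$ and is at most $b$, so the budget is respected.

Since $Q$ is convex and $0\le Q\le\bar Q$, its subgradients on $\{|y|\le\sqrt{2d}\}$ have norm at most $(1+8d)/\sqrt{2d}$. The function $\chi$ is $(2/\theta)$-Lipschitz. So $f_t$ is $(18d\varepsilon/\theta)$-Lipschitz, which is allowed by (i).

Convexity gives $Q(y^*+\lambda(y-y^*))\le\lambda Q(y)$ for $\lambda\in[0,1]$. Also $\chi$ is increasing and $\chi(\lambda z)\le\lambda^\theta\chi(z)$. Hence $Df_t\ge\theta e_t$, and (2) follows from (7) and (ii). For $\theta=1$ we have $\chi(z)=z$, so $f_t$ is convex.

Initially $\Psi=U=0$, and always $\Psi\ge0$. By Lemma 5, the final counter satisfies
$$\mathbb EU\le\frac{2C_2T\varepsilon^2\theta^2}{d^2(b+\varepsilon)}.$$
By (iii) with $c_0=1/(2048C_2)$, this is at most $d/256$. So Hide&Disclose is called in every round with probability at least $7/8$. The same bound gives $\mathbb EU\le2C_2T/d^2$. Summing the second claim of Lemma 5 shows that the regret is at least
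$$\varepsilon T\Bigl(\frac78-\frac{2C_2}{d^2}-\frac{\sqrt{C_2}}d\Bigr)\ge\frac{\varepsilon T}2$$
when $d_0$ is large enough. □

The two theorems meet at one scale. Let $\varepsilon^*$ be the least $\varepsilon\in(0,1]$ with
$$T\psi(\varepsilon)^2\ge d^3(\varepsilon+L/T),$$
and let $\varepsilon^*=1$ if there is none. Below, $c$ and $C$ denote positive absolute constants.

**Corollary 1.** *For every game of Sec. 2, $V\le C\Lambda^5\,T\varepsilon^*$. If $\mathcal X$ is the unit ball, $d\ge d_0$, $G\ge T$ and $\varepsilon^*\le1/d$, then $V\ge c\,T\varepsilon^*/\ln^2d$.*

(Proof) Let $F(\varepsilon)=\psi(\varepsilon)^2/(\varepsilon+L/T)$. Convexity of $\psi$ gives $F(a\varepsilon)\ge aF(\varepsilon)$ for $1\le a\le1/\varepsilon$. Also $F(\varepsilon)\le\varepsilon$, so $T\varepsilon^*\ge1$.

For the upper bound, take $\varepsilon=7C_1\Lambda^5\varepsilon^*$. If $\varepsilon>1$, use $V\le T$. Otherwise $TF(\varepsilon)\ge7C_1\Lambda^5d^3$, and Theorem 1 applies with $N=\lceil6(L+\varepsilon T)\rceil$.

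For the lower bound, let $\lambda=\log_2(3d)$ and $c_1=\min\{c_0,1/18\}$, and put
$$\varepsilon=\frac{c_1\varepsilon^*}{\lambda^2},\qquad\theta_0=\max\Bigl\{\frac{\psi(2\varepsilon)}{2\varepsilon},\frac1T\Bigr\}.$$
Take $\theta=\theta_0$ if $\theta_0\le1/\lambda$, and $\theta=1$ otherwise. Condition (i) holds because $18d\varepsilon\le1$ and $\theta\ge1/T$. Condition (ii) is trivial for $\theta=1$. In the other case it follows from $(3d)^\theta\le2$ and convexity of $\psi$.

Finally, $TF(\varepsilon^*)=d^3$ gives $TF(2\varepsilon)\le2c_1d^3/\lambda^2$. Together with $\varepsilon\le c_1/\lambda^2$, this implies $T(\varepsilon\theta_0)^2\le c_1d^3(\varepsilon+L/T)/\lambda^2$. Since $\theta\le\lambda\theta_0$, condition (iii) holds. □

**Corollary 2.** *In the $\gamma$-star-convex game,*
$$V\le C\Lambda^5\Bigl(\frac{d^3}{\gamma^2}+\frac{d^{3/2}\sqrt L}\gamma\Bigr).$$
*If $\mathcal X$ is the unit ball, $d\ge d_0$ and $T\ge d^5/\gamma^4$, then for all $G\ge1$ and $L\in[0,T]$,*
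$$V\ge c\Bigl(\frac{d^3}{\gamma^2}+\frac{d^{3/2}\sqrt L}\gamma\Bigr).$$
*For $\gamma=1$ the lower bound holds even if the adversary must use convex functions.*

(Proof) Let $R=\max\{d^3/\gamma^2,\ d^{3/2}\sqrt L/\gamma\}$. Then $T\varepsilon^*\le2R$, which gives the upper bound. For the lower bound, apply Theorem 2 with $\theta=\gamma$ and $\varepsilon=c_1R/T$, where $c_1=\min\{c_0,1/18\}$. Conditions (ii) and (iii) follow by substitution. The assumption on $T$ gives $\varepsilon\le\gamma/(18d)$, and hence (i). □

**Remark 1.** *The choice $N=12T$ does not depend on $\psi$ or $L$. By Theorem 1, this one player has regret $\tilde O(d^{3/2}\sqrt T/\gamma)$ in the $\gamma$-star-convex game for all $\gamma$ at once. (If $12T<9d\Lambda$, the bound exceeds $T$ and holds for any player.)*

## 5. Comparison with variations on the model

We first show that both randomization and a growth condition are needed. We then consider a fixed loss function and other kinds of feedback, and collect the noise-free bounds in a table.

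### 5.1. Deterministic Players and Flat Losses

**Proposition 3.** *In the noise-free game on the unit ball with $G=1$, an adversary can force $\min\{T,2^{d-1}\}/8$ expected mistakes in each of the following cases.*

*(a) The player is deterministic and the functions must be convex.*

*(b) The player may randomize, and (2) is weakened to $Df_t\ge0$.*

(Proof) Draw $x^*$ uniformly from the ball. In case (a) the adversary knows $x_t$ in advance. It uses $f_t(x)=|x-x^*|/(4|x_t-x^*|)$ if $|x_t-x^*|\ge1/2$, and $f_t\equiv0$ otherwise. In case (b) it uses $f_t(x)=\min\{1/4,|x-x^*|/2\}$. In both cases the mistake probability is $1/4$ whenever $|x_t-x^*|\ge1/2$.

Let $n=\min\{T,2^{d-1}\}$. Run the player for $n$ rounds on independent Bernoulli losses with mean $1/4$. This run is independent of $x^*$. Given the run, the probability that one of its arms lies within $1/2$ of $x^*$ is at most $n2^{-d}\le1/2$. The real game can be coupled to agree with the run when no arm does. So the expected number of mistakes is at least $n/8$. □

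### 5.2. Fixed Losses and Real-Valued Feedback

Any observation in $[0,1]$ with conditional mean $f_t(x_t)$ can be randomly rounded to a Bernoulli variable with the same mean. Our upper bounds therefore also hold for exact function values and for bounded noisy values.

In particular, consider the stochastic bandit problem with a fixed Lipschitz $\gamma$-star-convex function. Remark 1 gives regret $\tilde O(d^{3/2}\sqrt T/\gamma)$. After $\tilde O(d^3/(\gamma\varepsilon)^2)$ noisy evaluations, an arm chosen uniformly from those played has expected excess at most $\varepsilon$.

Our lower bounds use one-bit feedback and an adaptive adversary. We do not claim them for these variations.

### 5.3. Comparison

With $K$ unrelated arms, randomization saves only $\Theta(1/T)$ mistakes over exhaustive search [1]. With star-convex losses and $T=2^d$ rounds, it reduces the number of mistakes from exponential to polynomial in $d$. Table 1 also shows that weaker growth along rays leads to a continuum of exponents of $T$.

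**Table 1:** Minimax expected number of mistakes in noise-free games with an adaptive adversary. All rows but the first concern Lipschitz losses on the unit ball.

| Losses and player | Mistakes | Conditions |
|---|---|---|
| $K$ unrelated arms, one lossless [1] | $K-1-\Theta(1/T)$ | $K$ fixed |
| Convex | $\tilde\Theta(d^3)$ | $d\ge d_0$, $T\ge d^5$ |
| $\gamma$-star-convex | $\tilde\Theta(d^3/\gamma^2)$ | $d\ge d_0$, $T\ge d^5/\gamma^4$ |
| $\psi(z)=z^p$, $p\ge1$ | $\tilde\Theta\bigl(T(d^3/T)^{1/(2p-1)}\bigr)$ | $d\ge d_0$, $G\ge T\ge d^{2p+2}$ |
| Nondecreasing along rays | at least $\min\{T,2^{d-1}\}/8$ | none |
| Convex, deterministic player | at least $\min\{T,2^{d-1}\}/8$ | none |

## 6. Concluding Remarks

For Lipschitz losses with a common minimizer, growth along rays from that minimizer is enough for efficient bandit learning against an adaptive adversary. On the ball, for large $d$ and $T$, the noise-free $\gamma$-star-convex game has value $\tilde\Theta(d^3/\gamma^2)$. For $\gamma=1$, requiring convexity changes the value by at most logarithmic factors.

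Several questions remain open. The bounds of Corollary 2 differ by a factor of order $\Lambda^5$, and we have not determined the correct power of $\ln T$. The running time is linear in the Lipschitz constant, although the mistake bound is polylogarithmic in it. Lee and Valiant [5] need no continuity for a fixed star-convex function, and we do not know the value of the adaptive game without a Lipschitz condition. Finally, our adversary reacts to the player's arms, and we do not know whether an oblivious adversary can force $d^3/\gamma^2$ mistakes.

## Appendix A. Proof of Proposition 2

(Proof) The variable $u/W$ is a centered Gaussian with variance at most $1/(16\Lambda)$. Hence $\Pr(|u|>W/2)\le2e^{-2\Lambda}$. Also $\Pr(|Z|^2>W)\le2^{d/2}e^{-W/4}\le e^{-2\Lambda}$. Therefore $\Pr(\mathcal G^c)\le3e^{-2\Lambda}$.

We next show that $\mathbb E\,\Xi^2$ is bounded by an absolute constant. Put $a_1=|u|/W$ and $a_2=|Z|/\sqrt W$. Every fixed moment of $a_1$ and $a_2$ is bounded by an absolute constant. From (3), (4), $\eta W\le1/3$ and $d,|y|\le W$, we get
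$$h\le1+a_2,\qquad|\zeta|\le(1+a_1)(1+a_2^2+a_1)+a_1+1,$$
$$\eta\,|1+u/W|\,|Z-y|\le(1+a_1)(1+a_2).$$
These bounds cover all terms of $\Xi$ but the last.

When $|Z|^2\le W$, the second form in (4) gives $-\tau\le W^2+2W|u|+u^2$. Then $\zeta\le\frac13(1+a_1)^2\le\frac23(1+a_1^2)$. Since $u/W$ has variance at most $1/16$,
$$\mathbb E\bigl[\mathbb 1_{\{|Z|^2\le W\}}e^{2\zeta}\bigr]\le e^{4/3}\,\mathbb Ee^{4a_1^2/3}\le e^{4/3}(1-1/6)^{-1/2}.$$

By the Cauchy–Schwarz inequality, $\mathbb E[\mathbb 1_{\mathcal G^c}\Xi]\le Ce^{-\Lambda}$ for an absolute constant $C$. This is at most $1/S$ by the choice of $C_0$. □
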